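\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbS}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{h^{\mathrm b}}
\newcommand{\GSE}{\mathrm{GSE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Universality Dichotomy\\
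for the Free Energy of Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kim's TAP-type formula for the free energy of pure and
mixed spherical $p$-spin models in which each layer has regularly varying tails
or a finite $2p$-th moment. The original proof starts from an adaptation of the
universality theorem of Sawhney and Sellke. Ours assumes no universality
theorem and no bound on random tensors. From spin glass theory it uses only
that the Gaussian free energy converges.

We slice the sphere once, freezing the large coordinates of the configuration
together with the coordinates of the extreme couplings. Laplace's method then
gives the formula for all tail exponents at the same time, and Gaussian
universality under a finite $2p$-th moment follows as a special case.
\end{abstract}

\tableofcontents

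\section{Introduction}

The theory of mean-field spin glasses grew out of the Sherrington--Kirkpatrick
model \cite{SK} and its solution by Parisi \cite{Parisi}. In the spherical
version the energy is a random polynomial on a sphere of large dimension.
Crisanti and Sommers \cite{CS} predicted its free energy for Gaussian
coefficients. Their formula was proved by Talagrand \cite{Tal06} for even
mixtures and by Chen \cite{Chen} in general.

It is natural to ask which other coefficients give the same limit. For Ising
spins one can replace the couplings by Gaussians one at a time, as in
Lindeberg's proof of the central limit theorem \cite{CH,Chatterjee}. On the
sphere this fails, because a few coordinates can carry much of the norm.
Sawhney and Sellke \cite{SS} overcame this obstacle and proved universality
when the $p$-spin couplings have $2p$ moments.

With heavier tails, a single coupling can change the free energy. After work on
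tail exponents below $2$ \cite{KL,Kim25}, Kim \cite{Kim} found a
one-dimensional variational formula that covers every exponent $\alpha$. In the
pure model the largest coupling determines the limit if $\alpha<2p$, the limit
is the Gaussian one if $\alpha>2p$, and both effects can contribute if
$\alpha=2p$.

The proof in \cite{Kim} has two levels. The argument of \cite{SS}, which
truncates the couplings at many scales and decomposes the sphere, is first
adapted to couplings with growing moments \cite[Proposition~3.1]{Kim}. The
adapted theorem is then used inside a second truncation and a second
decomposition of the sphere: to discard the bulk of the subcritical layers, to
bound gradients, and to evaluate the free energy on slices. We prove the main
theorems of \cite{Kim} in full with only one level.

\smallskip\noindent
\textbf{A conceptual summary.}
Three observations shorten the argument.
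\begin{itemize}[leftmargin=2em]
\item \emph{One slicing is enough.} Freezing a small set of coordinates with
squared mass $q$ costs entropy $\frac12\log(1-q)$ and leaves a model with
covariance $\eta_q$. It does not matter whether a coordinate is frozen because
it is large or because it belongs to an extreme coupling. So the decomposition
that makes Lindeberg's method work already produces Kim's formula. Our slice
estimate holds for all frozen sets at once, so we never condition on the
positions of the extreme couplings.
\item \emph{The regimes need not be separated.} In every regime the normalized
couplings satisfy $\bbE\min(|Y|,1)^{2p}\le N^{-p+o(1)}$. This bound removes all
couplings of intermediate size in one step and makes the extreme ones disjoint.
A subcritical layer is just one whose bulk has limiting variance zero.
\item \emph{Convergence in probability is enough.} We study one sequence of
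slices at a time, with no rate. This locates the medians, and concentration
about the median gives uniformity. No variance correction or probabilistic
gradient bound is needed.
\end{itemize}

\noindent
\textbf{Related work and connections.}

\smallskip
\textbf{Sources of the ingredients.}
The theorems are Kim's. So is the use of disjoint extreme monomials, the AM--GM
inequality and integration over slices to obtain the formula \cite{Kim25,Kim}.
From Sawhney and Sellke \cite{SS} we take the ideas of freezing large
coordinates, paying for their choice by convex concentration, applying
Lindeberg's method to the nonlinear terms, and treating the induced external
field by rotation invariance. Our contribution is to merge and shorten the two
arguments. We do not recover the rates and almost sure limits of \cite{SS},
which are not part of Kim's main theorems.

\smallskip
\textbf{Random matrices and tensors.}
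For $p=2$ the three regimes correspond to results on the largest eigenvalue of
a Wigner matrix with light tails \cite{BY}, heavy tails \cite{Sosh,ABP}, and
tail exponent $4$ \cite{Diaconu}. Our Lemma~\ref{lem:mid} is a single-scale
version of \cite[Lemma~2.6]{SS}. It bounds the norm of a tensor with random
signs by the norms of its fibers, up to logarithms. Bounds of this type go back
to Nguyen, Drineas and Tran \cite{NDT}; see \cite{Boe,LP} for sharper ones. We
prove the crude form that we need.

\section{Model, normalization, and main results}

\subsection{Spherical mixed $p$-spin model}

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $\nu_n$
for the uniform probability measure on the unit sphere $\bbS^{n-1}$, and
$\|f\|=\sup_{\bbS^{N-1}}|f|$.

Fix $P\ge2$ and $\gamma_2,\dots,\gamma_P\ge0$. Let $\cI_p$ be the set of
nondecreasing $p$-tuples $I=(i_1,\dots,i_p)$ in $[N]=\{1,\dots,N\}$, and let
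$M_{N,p}=|\cI_p|\le N^p$. Let $m_I\le p!$ be the number of distinct
rearrangements of $I$, and put $\phi_I(x)=\sqrt{m_I}\,x_{i_1}\cdots x_{i_p}$.
Then
\begin{equation}\label{eq:kernel}
\sum_{I\in\cI_p}\phi_I(x)\phi_I(x')=\langle x,x'\rangle^p,
\qquad x,x'\in\R^N.
\end{equation}
The disorder is an independent family $(X_I)$, where $X_I$ has the law of a
fixed variable $X_p$ when $I\in\cI_p$. The symmetric tensor of \cite{Kim} has
entries $H^{(p)}_I=m_I^{-1/2}X_I$. For a function $H$ on the sphere of radius
$\sqrt N$, the free energy and ground state energy are
\[
F_{N,\beta}(H)=\frac1N\log\int e^{\beta H(\sqrt N x)}\,\dd\nu_N(x),
\qquad
\GSE_N(H)=\frac1N\max_{|x|=1}H(\sqrt N x).
\]

\subsection{Regular variation and the quantile scale}\label{sec:rv}

A variable $X$ is \emph{$\alpha$-regularly varying} if
$\bbP(|X|>tr)/\bbP(|X|>r)\to t^{-\alpha}$ as $r\to\infty$, for every $t>0$. Set
\[
d_{N,p}=\inf\bigl\{t>0:\bbP(\sqrt{p!}\,|X_p|>t)\le M_{N,p}^{-1}\bigr\},
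\quad
c_{N,p}=\frac{d_{N,p}}{\sqrt N},
\quad
\Lambda_{N,p}=\max_{I\in\cI_p}\frac{\sqrt{m_I}\,|X_I|}{d_{N,p}}.
\]

\begin{ass}\label{ass}
Each layer $p$ satisfies one of the following conditions.
\begin{itemize}[leftmargin=3em]
\item[(R)] $X_p$ is $\alpha_p$-regularly varying with $0<\alpha_p\le2p$, and
$c_p=\lim_N c_{N,p}$ exists in $[0,\infty]$.
\item[(M)] $\bbE|X_p|^{2p}<\infty$. In this case $c_p=\lim_N c_{N,p}=0$.
\end{itemize}
Moreover, $\bbE X_p=0$ unless (R) holds with $\alpha_p<2$, and $\bbE X_p^2=1$
if $c_p<\infty$.
\end{ass}

Symmetric laws satisfy the centering condition, but we do not need symmetry.
Under (R) we use three textbook properties of regular variation \cite{Resnick}:
\begin{equation}\label{eq:rv}
\begin{gathered}
\bbE|X_p|^r<\infty\quad(0<r<\alpha_p),\qquad d_{N,p}=N^{p/\alpha_p+o(1)},\\
M_{N,p}\,\bbP(\sqrt{p!}\,|X_p|>td_{N,p})\to t^{-\alpha_p}\quad(t>0).
\end{gathered}
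\end{equation}
In particular, $c_p=\infty$ automatically when $\alpha_p<2p$.

\begin{defn}
Let $b_{N,p}=d_{N,p}$ if $c_p=\infty$ and $b_{N,p}=\sqrt N$ otherwise. The
normalized Hamiltonian $\bar H_N$ is given by
\[
\bar H_N(\sqrt N x)=Nh(x),\qquad
h(x)=\sum_{p=2}^P\sum_{I\in\cI_p}Y_I\phi_I(x),\qquad
Y_I=\frac{\gamma_pX_I}{b_{N,p}}.
\]
The largest coefficient of $h$ in degree $p$ has absolute value
\[
\lambda_{N,p}=\max_{I\in\cI_p}\sqrt{m_I}\,|Y_I|
=\begin{cases}
\gamma_p\Lambda_{N,p},&c_p=\infty,\\
\gamma_pc_{N,p}\Lambda_{N,p},&c_p<\infty.
\end{cases}
\]
\end{defn}

The variables $\lambda_{N,p}$ are tight. Indeed, $m_I=p!$ for all but
$O(N^{p-1})=o(M_{N,p})$ tuples. So under (R), \eqref{eq:rv} gives
$\Lambda_{N,p}\Rightarrow\Lambda$, where $\Lambda$ has the Fr\'echet law
$\bbP(\Lambda\le t)=\exp(-t^{-\alpha_p})$. Under (M), for every $\delta>0$,
\[
\bbE\max_{I\in\cI_p}|X_I/\sqrt N|^{2p}
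\le\delta^{2p}+\bbE\bigl[|X_p|^{2p}\one\{|X_p|>\delta\sqrt N\}\bigr],
\]
and therefore
\begin{equation}\label{eq:light}
\bbE\lambda_{N,p}^{2p}\to0\qquad\text{under (M)}.
\end{equation}

\subsection{The Gaussian and single-monomial functionals}

Let $\eta$ be a polynomial with nonnegative coefficients and $\eta(0)=0$. We
write $\cP(\eta;\beta)$ for the limit of $F_{N,\beta}$ for the centered
Gaussian Hamiltonian with covariance $N\eta(\langle\sigma,\sigma'\rangle/N)$;
see Section~\ref{sec:gauss}. Note that $\cP(0;\beta)=0$. For $\lambda\ge0$ put
\[
f_p(\lambda)=\sup_{0\le q<1}
\Bigl\{\frac12\log(1-q)+\lambda\Bigl(\frac qp\Bigr)^{p/2}\Bigr\},
\qquad
g_p(\lambda)=\lim_{\beta\to\infty}\frac{f_p(\beta\lambda)}\beta
=\frac{\lambda}{p^{p/2}}.
\]

\subsection{Main theorems (pure and mixed)}

The following are Theorems 2.4 and 2.6 of \cite{Kim}. Assumption~\ref{ass} is
in force, and $\beta\in(0,\infty)$ is fixed. For $q\in[0,1]$ define
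\[
\xi(t)=\sum_{p:\,c_p<\infty}\gamma_p^2t^p,\qquad
\eta_q(t)=\xi(q+(1-q)t)-\xi(q),\qquad
E_N(q)=\max_{2\le p\le P}\lambda_{N,p}\Bigl(\frac qp\Bigr)^{p/2}.
\]

\begin{thm}[Pure model]\label{thm:pure}
Suppose that $\gamma_p=1$ and that all other layers vanish.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $X_p$ is $\alpha$-regularly varying with $\alpha<2p$, then
\[
F_{N,\beta}(\bar H_N)\Rightarrow f_p(\beta\Lambda),\qquad
\GSE_N(\bar H_N)\Rightarrow g_p(\Lambda),
\]
where $\Lambda$ is Fr\'echet of index $\alpha$.
\item If $\bbE|X_p|^{2p}<\infty$, in particular if $X_p$ is $\alpha$-regularly
varying with $\alpha>2p$, then $F_{N,\beta}(\bar H_N)\to\cP(t^p;\beta)$ in
probability and in $L^1$, and
$\GSE_N(\bar H_N)\to\lim_{\beta\to\infty}\cP(t^p;\beta)/\beta$ in probability.
\item Let $X_p$ be $2p$-regularly varying. If $c_p=\infty$, the conclusions of
(i) hold with $\alpha=2p$. If $c_p<\infty$, then
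\[
F_{N,\beta}(\bar H_N)=\sup_{0\le q<1}\Bigl\{\frac12\log(1-q)+\cP(\eta_q;\beta)
+\beta c_{N,p}\Lambda_{N,p}\Bigl(\frac qp\Bigr)^{p/2}\Bigr\}+o_\bbP(1).
\]
This converges in law to the same supremum with $c_p\Lambda$ in place of
$c_{N,p}\Lambda_{N,p}$.
\end{enumerate}
\end{thm}

\begin{thm}[Mixed model]\label{thm:mixed}
For every mixture,
\begin{equation}\label{eq:main}
F_{N,\beta}(\bar H_N)=\sup_{0\le q<1}
\Bigl\{\frac12\log(1-q)+\cP(\eta_q;\beta)+\beta E_N(q)\Bigr\}+o_\bbP(1).
\end{equation}
\end{thm}

\begin{rem}[Conventions]
The term $\beta E_N$ is called $E_N^{\rm NIM}$ in \cite{Kim}. Our $\cP$ is the
limit of $F_{N,\beta}$, as in \cite[Section~2.3]{Kim}. The ground state limit
in (ii) therefore carries a factor $1/\beta$, which \cite[Section~3.1]{Kim}
absorbs into $\cP$. In (iii), \cite{Kim} defines $\Lambda_{N,p}$ with different
bounded weights on tuples with a repeated index. By \eqref{eq:rv} those tuples
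contribute $o_\bbP(1)$, so the two definitions agree with probability tending
to one.
\end{rem}

\section{Background: Gaussian Parisi theory and standard inequalities}
\label{sec:gauss}

\subsection{Parisi/Crisanti--Sommers formula}

For $y\in\R^n$ let $G_k(y)=\sum z_{i_1\dots i_k}y_{i_1}\cdots y_{i_k}$, summed
over $[n]^k$, with all coefficients independent standard Gaussians. Thus $G_k$
has covariance $\langle y,y'\rangle^k$, and $G_1(y)=\langle z,y\rangle$ for a
standard Gaussian vector $z$. For $a\in\R^P$ set
\[
\mathcal F_n(a)=\frac1n\log\int
\exp\Bigl(\beta\sqrt n\sum_{k=1}^Pa_kG_k(y)\Bigr)\dd\nu_n(y),
\qquad \eta^a(t)=\sum_{k=1}^Pa_k^2t^k.
\]

\begin{thm}[{\cite{Tal06}, \cite[Theorem~1]{Chen}}]\label{thm:gauss}
For every $a\in\R^P$, the mean $\bbE\mathcal F_n(a)$ converges to a finite
limit $\cP(\eta^a;\beta)$.
\end{thm}

The limit is given by the Crisanti--Sommers formula, but we use only its
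existence. The Gaussian Poincar\'e inequality gives
$\Var\mathcal F_n(a)\le\beta^2|a|^2/n$, so the convergence also holds in
probability. Each $\mathcal F_n$ is convex. If random convex functions on
$\R^P$ converge pointwise in probability to a finite deterministic function,
then the limit is convex and the convergence is locally uniform in probability
\cite[Section~6]{Pollard}. Hence $q\mapsto\cP(\eta_q;\beta)$ is continuous on
$[0,1]$, and for arbitrary random vectors $a^{(n)}$ and fixed $a$,
\begin{equation}\label{eq:gauss}
a^{(n)}\to a\ \text{in probability}
\quad\Longrightarrow\quad
\mathcal F_n(a^{(n)})\to\cP(\eta^a;\beta)\ \text{in probability}.
\end{equation}

\subsection{Standard inequalities}

Let $Z=(Z_j)$ have finitely many independent coordinates in $[-K,K]$. If they
are centered, Hoeffding's inequality states that
$\bbP(|\langle w,Z\rangle|>t)\le2\exp(-t^2/(2K^2|w|^2))$. If $f$ is convex and
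$L$-Lipschitz, Talagrand's inequality \cite[Theorem~6.6]{Tal96} states that
\begin{equation}\label{eq:tal}
\bbP\bigl(|f(Z)-\Med f(Z)|>t\bigr)\le4\exp\bigl(-t^2/(16K^2L^2)\bigr).
\end{equation}
We also use the symmetrization and Efron--Stein inequalities \cite{BLM}, which
are displayed where they are applied, and the spherical cap bound
\begin{equation}\label{eq:cap}
\nu_n\{y:|\langle w,y\rangle|>t\}\le2e^{-nt^2/2},\qquad |w|\le1,\ t>0.
\end{equation}

\section{Proof of the main theorems}

Throughout, $N$ is large and $\eps=1/(50P)$. Constants $c,C>0$ may depend on
$\beta$, the mixture and the laws of the $X_p$. ``With high probability'' means
with probability tending to one.

\subsection{Spike/bulk split and moment bounds}

Call $I$ a \emph{spike} if $|Y_I|>N^{-\eps}$. Define the bulk and intermediate
couplings by
\begin{align*}
J_I&=Y_I\one\{|Y_I|\le N^{\eps-1/2}\}
-\bbE\bigl[Y_I\one\{|Y_I|\le N^{\eps-1/2}\}\bigr],\\
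T_I&=Y_I\one\{N^{\eps-1/2}<|Y_I|\le N^{-\eps}\},
\end{align*}
and let $\mu_I=\bbE[Y_I\one\{|Y_I|\le N^{-\eps}\}]$. Note that
$|J_I|\le2N^{\eps-1/2}$. With sums running over all layers,
\begin{equation}\label{eq:split}
h=\hb+V+\sum_I(T_I-\bbE T_I)\phi_I+\sum_I\mu_I\phi_I,
\qquad
\hb=\sum_IJ_I\phi_I,\quad V=\sum_{I\text{ spike}}Y_I\phi_I.
\end{equation}
After the next lemma, the proof of Theorem~\ref{thm:mixed} makes no distinction
between tail regimes.

\begin{lem}[Moment bounds]\label{lem:mom}
For $I\in\cI_p$,
\begin{equation}\label{eq:mom}
\bbE\min(|Y_I|,1)^{2p}\le N^{-p+o(1)}.
\end{equation}
Moreover, $N\bbE J_I^2\to\gamma_p^2\one\{c_p<\infty\}$ and $\mu_I=o(N^{-p/2})$.
\end{lem}

\begin{proof}
Let $\kappa=\alpha_p$ under (R) and $\kappa=2p$ under (M). In all cases
$b_{N,p}=N^{p/\kappa+o(1)}$, so
\[
\bbE|Y_I|^r\le N^{-pr/\kappa+o(1)}\qquad\text{for each fixed }0<r<\kappa.
\]
Since $\min(|Y_I|,1)^{2p}\le|Y_I|^r$, letting $r\uparrow\kappa$ proves
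\eqref{eq:mom}.

If $c_p<\infty$, then $N\bbE J_I^2\to\gamma_p^2$ by dominated convergence. If
$c_p=\infty$ and $\kappa>2$, then $N\bbE J_I^2\le Cc_{N,p}^{-2}\to0$. If
$\kappa\le2$, then $\bbE J_I^2\le\bbE|Y_I|^{3\kappa/4}=o(1/N)$.

If $\kappa<2$, choose $r\le1$ with $\kappa/2<r<\kappa$. Then
$|\mu_I|\le\bbE|Y_I|^r=o(N^{-p/2})$. If $\kappa\ge2$, then $Y_I$ is centered,
and $r=3\kappa/4>1$ gives
\[
|\mu_I|\le\bbE\bigl[|Y_I|\one\{|Y_I|>N^{-\eps}\}\bigr]
\le N^{\eps r}\bbE|Y_I|^r\le N^{1/25-3p/4+o(1)}=o(N^{-p/2}).\qedhere
\]
\end{proof}

\subsection{Negligibility of the intermediate couplings}

\begin{lem}\label{lem:mid}
$\bbE\|h-\hb-V\|\to0$.
\end{lem}

\begin{proof}
We bound the last two sums in \eqref{eq:split} for one layer $p$. By
Cauchy--Schwarz, \eqref{eq:kernel} and Lemma~\ref{lem:mom},
$\|\sum_I\mu_I\phi_I\|\le(\sum_I\mu_I^2)^{1/2}\to0$. By symmetrization with
independent uniform signs $\rho_I$,
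\[
\bbE\Bigl\|\sum_I(T_I-\bbE T_I)\phi_I\Bigr\|
\le2\,\bbE\Bigl\|\sum_I\rho_IT_I\phi_I\Bigr\|.
\]
The last polynomial is $B(x,\dots,x)$ for the multilinear form
\[
B(y^1,\dots,y^p)=\sum_{I\in\cI_p}\rho_IT_I\,m_I^{-1/2}
\sum_{(i_1,\dots,i_p)\sim I}y^1_{i_1}\cdots y^p_{i_p},
\]
where the inner sum is over the $m_I$ rearrangements of $I$.

\emph{Step 1: the fibers are small.}
Extend $T$ symmetrically to $[N]^p$, and let
\[
R^2=\max_{i_1,\dots,i_{p-1}}\sum_{j=1}^NT_{i_1\dots i_{p-1}j}^2.
\]
By \eqref{eq:mom},
$\bbE T_I^2\le N^{(2p-2)(1/2-\eps)}N^{-p+o(1)}\le N^{-1-2\eps+o(1)}$. Each sum
over $j$ has independent terms, and $N^\eps T_I^2\le1$. Since $e^t\le1+2t$ on
$[0,1]$,
\[
\bbE e^{N^\eps R^2}\le N^{p-1}\exp\bigl(2N^{1+\eps}\bbE T_I^2\bigr)\le2N^{p-1}.
\]
Jensen's inequality gives $\bbE R^2\le CN^{-\eps}\log N$.

\emph{Step 2: flat vectors.}
Call a vector \emph{flat of size $k$} if $k$ of its coordinates are
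$\pm k^{-1/2}$ and the others vanish. Let $y^1,\dots,y^p$ be flat, with largest
size $k$. By Cauchy--Schwarz, the squared coefficients of the signs in
$B(y^1,\dots,y^p)$ add up to at most
\[
\sum_{i_1,\dots,i_p}T_{i_1\dots i_p}^2(y^1_{i_1})^2\cdots(y^p_{i_p})^2
\le R^2/k.
\]
For the last bound, sum first over the index of a vector of size $k$. There are
at most $(3N)^{pk}$ such $p$-tuples of vectors. Let $B^*$ be the maximum of
$|B|$ over all $p$-tuples of flat vectors. For $t^2\ge4p\log(3N)$, Hoeffding's
inequality gives
\[
\bbP(B^*>tR\mid T)\le\sum_{k\ge1}2(3N)^{pk}e^{-kt^2/2}\le4e^{-t^2/4}.
\]
Hence $\bbE B^*\le C\sqrt{\log N}\,\bbE R\le CN^{-\eps/2}\log N$.

\emph{Step 3: general vectors.}
Every unit vector can be written as
$x=\int_0^1(\sgn(x_i)\one\{|x_i|>t\})_{i\le N}\,\dd t$. The integrand is a flat
vector times a scalar in $[0,\min(\sqrt N,1/t)]$, and
$\int_0^1\min(\sqrt N,1/t)\,\dd t\le1+\log N$. By multilinearity,
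$|B(x,\dots,x)|\le(1+\log N)^pB^*$. The expectation of this bound tends to
zero.
\end{proof}

\subsection{Support and maximum of the spike part}

Let $A_0\subset[N]$ be the set of indices that occur in spikes. Then $V$
depends only on the coordinates in $A_0$. Let $\Omega_N$ be the event that
$|A_0|\le\sqrt N$, no spike has a repeated index, and no two spikes share an
index.

\begin{lem}\label{lem:spike}
We have $\bbP(\Omega_N)\to1$. On $\Omega_N$, uniformly over nonempty sets
$A\supset A_0$ and $q\in[0,1]$,
\[
\max_{u\in\R^A,\ |u|^2=q}V(u)=E_N(q)+O(N^{-\eps}).
\]
\end{lem}

\begin{proof}
By \eqref{eq:mom} and Markov's inequality, a given $I\in\cI_p$ is a spike with
probability at most $N^{2p\eps-p+o(1)}\le N^{-p+1/20}$. There are $O(N^{p-1})$
tuples in $\cI_p$ with a repeated index and $O(N^{p+p'-1})$ intersecting pairs
in $\cI_p\times\cI_{p'}$. So the expected numbers of spikes, of spikes with a
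repeated index, and of intersecting pairs of distinct spikes are
$O(N^{1/20})$, $O(N^{-19/20})$ and $O(N^{-9/10})$. This proves the first claim.

Work on $\Omega_N$ and let $q>0$, the case $q=0$ being trivial. For a spike
$I\in\cI_p$ put $e_I=\sqrt{p!}\,|Y_I|(q/p)^{p/2}$ and $q_I=\sum_{i\in I}u_i^2$.
By AM--GM and $p\ge2$,
\[
|Y_I\phi_I(u)|\le\sqrt{p!}\,|Y_I|(q_I/p)^{p/2}\le(q_I/q)\,e_I.
\]
Since $\sum q_I\le q$, we get $V(u)\le\max e_I$, where an empty maximum is $0$.
Equality holds when the mass $q$ is spread evenly over a maximizing spike, with
suitable signs. Finally, $0\le E_N(q)-\max e_I\le\sqrt{P!}\,N^{-\eps}$, because
every other coupling has $|Y_I|\le N^{-\eps}$.
\end{proof}

\subsection{Bulk universality on all slices}

Set
\[
\tau=N^{3\eps-1/2},\qquad s=\lceil2\tau^{-2}\rceil=\lceil2N^{1-6\eps}\rceil,
\qquad n=N-s.
\]
A \emph{slice} is a pair $(A,u)$ with $A\subset[N]$, $|A|=s$, $u\in\R^A$ and
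$|u|\le1$. Write points of $\R^N$ as $(u,v)\in\R^A\times\R^{A^c}$, and identify
$\R^{A^c}$ with $\R^n$. With $q=|u|^2$, define
\begin{gather*}
D_q=\bigl\{y\in\bbS^{n-1}:\sqrt{1-q}\,|y|_\infty\le\tau\bigr\},\\
\Phi(A,u)=\frac1N\log\int_{D_q}
\exp\bigl(\beta N\hb(u,\sqrt{1-q}\,y)\bigr)\dd\nu_n(y).
\end{gather*}
The set $D_q$ increases with $q$. It has positive measure because
$\tau>n^{-1/2}$.

\begin{prop}[Bulk Parisi value on all slices]\label{prop:slice}
As $N\to\infty$,
\[
\sup_{(A,u)}\bigl|\Phi(A,u)-\cP(\eta_{|u|^2};\beta)\bigr|\to0
\quad\text{in probability}.
\]
\end{prop}

We first treat one slice at a time.

\begin{lem}[One slice]\label{lem:slice}
Let $(A,u)=(A_N,u_N)$ be deterministic slices with $q_N=|u_N|^2\to q\in[0,1]$,
possibly along a subsequence. Then $\Phi(A,u)\to\cP(\eta_q;\beta)$ in
probability.
\end{lem}

\begin{proof}
Let $k(I)$ be the number of entries of $I$ outside $A$, counted with
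multiplicity. Grouping the terms with $k(I)=0$, $k(I)=1$ and $k(I)\ge2$ gives
three independent pieces:
\[
\hb(u,v)=h_0+\langle\zeta,v\rangle+W(v).
\]
By \eqref{eq:kernel} and Lemma~\ref{lem:mom},
$\bbE\hb(u,v)\hb(u,v')=N^{-1}\xi_N(q_N+\langle v,v'\rangle)$ for a polynomial
$\xi_N$ whose coefficients are nonnegative and converge to those of $\xi$.
Comparing degrees in $v$, the terms with $k(I)=k$ have covariance
\begin{equation}\label{eq:cov}
\frac1N\,\frac{\xi_N^{(k)}(q_N)}{k!}\,\langle v,v'\rangle^k.
\end{equation}

\emph{Step 1: the constant and linear terms.}
By \eqref{eq:cov}, $\bbE h_0^2\to0$ and $\bbE|\zeta|^2\to\xi'(q)$. The
coordinates $\zeta_i$ involve disjoint sets of couplings, so they are
independent. By \eqref{eq:kernel}, each is a linear combination of the $J_I$
whose squared coefficients add up to $\sum_ppq_N^{p-1}\le P^2$. Hoeffding's
inequality gives $\bbP(|\zeta_i|>t)\le2\exp(-ct^2N^{1-2\eps})$. In particular,
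$\Var|\zeta|^2\le\sum_i\bbE\zeta_i^4\le CN^{4\eps-1}$. Thus
\begin{equation}\label{eq:field}
|\zeta|^2\to\xi'(q)\ \text{in probability},\qquad
|\zeta|_\infty\le N^{2\eps-1/2}\ \text{with high probability}.
\end{equation}
We now replace $h_0$ by $0$. If $\xi'(q)=0$, we also replace $\zeta$ by $0$.
This changes $\Phi$ by $o_\bbP(1)$ and preserves \eqref{eq:field}. Put
$\hat\zeta=\zeta/|\zeta|$, with $\hat\zeta=0$ if $\zeta=0$. In either case
$|\hat\zeta|_\infty\le\tau/2$ with high probability.

\emph{Step 2: making $W$ Gaussian.}
Let $\omega_I=\sup_{|v|_\infty\le\tau}|\phi_I(u,v)|$. Since
$\sum_i|u_i|^3\le1$ and $N\tau^3=N^{9\eps-1/2}\le1$,
\[
\sum_{k(I)\ge2}\omega_I^3
\le C\sum_{p=2}^P\sum_{k=2}^p(N\tau^3)^k\Bigl(\sum_{i\in A}|u_i|^3\Bigr)^{p-k}
\le CN^{18\eps-1}.
\]
The $j$-th derivative of $\Phi$ in $J_I$ is $\beta^jN^{j-1}$ times the $j$-th
cumulant of $\phi_I$ under the Gibbs measure on $D_{q_N}$. For $j\le3$ it is
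therefore at most $CN^{j-1}\omega_I^j$ in absolute value, whatever the values
of the couplings. If $\psi$ is bounded with three bounded continuous
derivatives, it follows that
$|\partial_I^3\psi(\Phi)|\le C_\psi N^2\omega_I^3$.

Replace the $J_I$ with $k(I)\ge2$, one at a time, by independent centered
Gaussians of the same variance. At each step expand $\psi(\Phi)$ to second
order around $J_I=0$. The terms of order at most two have the same expectation
before and after the replacement. The third absolute moments of both variables
are at most $CN^{3\eps-3/2}$. So the total change in $\bbE\psi(\Phi)$ is at
most
\[
C_\psi N^2\cdot N^{3\eps-3/2}\cdot N^{18\eps-1}=C_\psi N^{21\eps-1/2}\to0.
\]
Such test functions determine convergence in probability to a constant. We may
therefore assume that $W$ is Gaussian. It is independent of $\zeta$, and by
\eqref{eq:cov} its law is invariant under orthogonal maps of $\R^n$.

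\emph{Step 3: removing the restriction to $D_{q_N}$.}
Let $\widetilde\Phi$ be defined like $\Phi$, but with the integral over all of
$\bbS^{n-1}$, and let $y$ be a sample from the corresponding Gibbs measure.
Condition on $\zeta$ and average over $W$. The law of $y$ is then invariant
under the orthogonal maps that fix $\zeta$. So
$y^\perp=y-\langle y,\hat\zeta\rangle\hat\zeta$ has length at most one and a
rotation invariant law on $\zeta^\perp$, a space of dimension at least $n-1$.
By \eqref{eq:cap},
\[
\bbP(|y^\perp|_\infty>\tau/2)\le2n\,e^{-(n-1)\tau^2/8}\to0.
\]
Together with Step 1, this gives $\bbP(|y|_\infty>\tau)\to0$. Hence the Gibbs
mass of $D_{q_N}$ tends to one in probability. This mass equals
$e^{N(\Phi-\widetilde\Phi)}$, so $\Phi-\widetilde\Phi\to0$ in probability.

\emph{Step 4: identifying the limit.}
By the invariance of $W$, the law of $\widetilde\Phi$ is unchanged if we
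replace $\zeta$ by $|\zeta|z/|z|$, where $z$ is an independent standard
Gaussian vector in $\R^n$. By \eqref{eq:cov}, $\widetilde\Phi$ thus has the law
of $\frac nN\mathcal F_n(a)$ with
\[
a_1=\frac{N\sqrt{1-q_N}\,|\zeta|}{\sqrt n\,|z|},\qquad
a_k=\Bigl(\frac Nn\,\frac{\xi_N^{(k)}(q_N)}{k!}(1-q_N)^k\Bigr)^{1/2}
\quad(k\ge2).
\]
We have $n/N\to1$, and $|z|^2/n\to1$ in probability. With \eqref{eq:field},
this shows for every $k\ge1$ that $a_k^2$ converges in probability to
$\xi^{(k)}(q)(1-q)^k/k!$. That is the coefficient of $t^k$ in $\eta_q$, so
\eqref{eq:gauss} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slice}]
First,
\[
\sup_{(A,u)}\bigl|\Med\Phi(A,u)-\cP(\eta_{|u|^2};\beta)\bigr|\to0.
\]
Otherwise we could choose offending slices along a subsequence on which $|u|^2$
converges. This would contradict Lemma~\ref{lem:slice} and the continuity of
$q\mapsto\cP(\eta_q;\beta)$.

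As a function of $(J_I)$, $\Phi(A,u)$ is convex, and it is
$\beta\sqrt P$-Lipschitz by \eqref{eq:kernel}. So for fixed $t>0$ and large
$N$, \eqref{eq:tal} gives, for every slice,
\begin{equation}\label{eq:conc}
\bbP\bigl(|\Phi(A,u)-\cP(\eta_{|u|^2};\beta)|>t\bigr)
\le4\exp(-ct^2N^{1-2\eps}).
\end{equation}
Let $L=N^{4P}$. For each $A$ take a $1/L$-net of the unit sphere of $\R^A$ with
at most $(3L)^s$ points. Call $(A,r\theta)$ a \emph{grid slice} if $\theta$ is
in this net and $r\in\{0,1/L,\dots,1\}$. The number of grid slices is at most
\[
N^s(L+1)(3L)^s=\exp\bigl(O(N^{1-6\eps}\log N)\bigr).
\]
By \eqref{eq:conc} and a union bound, the proposition holds for grid slices.

Given any slice $(A,u)$, round its radius down and up and its direction to the
net. This gives grid slices $(A,u^\pm)$ with $|u^-|\le|u|\le|u^+|$ and
$|u-u^\pm|\le2/L$. Replacing $u$ by $u^\pm$ moves the point
$(u,\sqrt{1-|u|^2}\,y)$ by at most $4L^{-1/2}$. The polynomial $\hb$ has
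$O(N^P)$ terms with bounded coefficients, so it is $CN^P$-Lipschitz on the unit
ball, and its value changes by at most $CN^{-P}$. Since $D_q$ increases with
$q$,
\[
\Phi(A,u^-)-CN^{-P}\le\Phi(A,u)\le\Phi(A,u^+)+CN^{-P}.
\]
The uniform continuity of $q\mapsto\cP(\eta_q;\beta)$ completes the proof.
\end{proof}

\subsection{Proof of the variational formula}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
By Lemma~\ref{lem:mid}, replacing $h$ by $\hb+V$ changes the free energy by
$o_\bbP(1)$. Choose $\delta_N\to0$ so that the supremum in
Proposition~\ref{prop:slice} is at most $\delta_N$ with high probability. We
work on the intersection of this event with $\Omega_N$ and
$\{\max_p\lambda_{N,p}\le K\}$. By tightness, it suffices to prove
\eqref{eq:main} there with a deterministic error $o(1)$, for each fixed $K$.

\emph{Step 1: covering and disintegration.}
For $A\supset A_0$ with $|A|=s$, let
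\[
\Sigma_A=\{x\in\bbS^{N-1}:|x_i|\le\tau\text{ for all }i\notin A\},
\qquad Z_A=\int_{\Sigma_A}e^{\beta N(\hb+V)}\dd\nu_N.
\]
A unit vector has at most $\tau^{-2}$ coordinates larger than $\tau$ in
absolute value, and $|A_0|\le\sqrt N\le\tau^{-2}$. So the sets $\Sigma_A$ cover
the sphere, and
\[
\max_AZ_A\le\int e^{\beta N(\hb+V)}\dd\nu_N\le N^s\max_AZ_A.
\]
Since $s\log N=o(N)$, it remains to evaluate $N^{-1}\log Z_A$ uniformly in $A$.

A uniform point of $\bbS^{N-1}$ has the form $(u,\sqrt{1-|u|^2}\,y)$, where $y$
has law $\nu_n$ and is independent of $u$. The density of $u$ on the unit ball
of $\R^A$ is $C_N(1-|u|^2)^{(n-2)/2}$, where
$C_N=\pi^{-s/2}\Gamma(N/2)/\Gamma(n/2)=e^{O(s\log N)}$. As $V$ depends only on
$u$, Proposition~\ref{prop:slice} gives
\begin{equation}\label{eq:laplace}
Z_A=e^{o(N)}\int_{|u|<1}\exp\Bigl(N\Bigl[\frac{n-2}{2N}\log(1-|u|^2)
+\cP(\eta_{|u|^2};\beta)+\beta V(u)\Bigr]\Bigr)\dd u.
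\end{equation}

\emph{Step 2: upper bound.}
The unit ball has volume at most $2^s$. By Lemma~\ref{lem:spike},
\[
\frac1N\log Z_A\le\sup_{0\le q<1}
\Bigl\{\frac{n-2}{2N}\log(1-q)+\cP(\eta_q;\beta)+\beta E_N(q)\Bigr\}+o(1).
\]
The last two terms in braces are continuous and bounded in terms of $K$, and
$\frac{n-2}{2N}\to\frac12$. So this supremum and the one in \eqref{eq:main} are
both attained in $[0,1-\delta]$, for some $\delta=\delta(K)>0$. They therefore
differ by $o(1)$.

\emph{Step 3: matching lower bound.}
Let $q_*\le1-\delta$ attain the supremum in \eqref{eq:main}. By
Lemma~\ref{lem:spike}, there is $u_*\in\R^A$ with $|u_*|^2=q_*$ and
$V(u_*)=E_N(q_*)+o(1)$. Restrict \eqref{eq:laplace} to the cube
$|u-u_*|_\infty\le1/N$, which has volume $(2/N)^s=e^{o(N)}$. On this cube
$|u|^2=q_*+o(1)$. Also $|V(u)-V(u_*)|\le KP/\sqrt N$, because $V$ has at most
$\sqrt N$ monomials, with coefficients bounded by $K$. So on the cube the
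bracket in \eqref{eq:laplace} equals the supremum in \eqref{eq:main} up to
$o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Write $F_{N,\beta}=F_{N,\beta}(\bar H_N)$.

\emph{Step 1: free energy.}
If $c_p=\infty$, then $\xi=0$, and \eqref{eq:main} reads
$F_{N,\beta}=f_p(\beta\Lambda_{N,p})+o_\bbP(1)$. If $c_p<\infty$, then
\eqref{eq:main} is the formula in (iii). The supremum is a Lipschitz function
of $\lambda_{N,p}$, so the limits in law in (i) and (iii) follow from
$\Lambda_{N,p}\Rightarrow\Lambda$.

In case (ii), \eqref{eq:light} and \eqref{eq:main} show that $F_{N,\beta}$
converges in probability to $\sup_q\{\frac12\log(1-q)+\cP(\eta_q;\beta)\}$.
This constant does not depend on the law of $X_p$. Taking $X_p$ Gaussian shows
that it equals $\cP(t^p;\beta)$.

\emph{Step 2: convergence in $L^1$ in case (ii).}
As a function of $(Y_I)$, $F=F_{N,\beta}$ is convex, and
$\sum_I(\partial_IF)^2\le\beta^2$ by \eqref{eq:kernel}. Let $F^{(I)}$ be its
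value when $Y_I$ is replaced by an independent copy $Y_I'$. Convexity gives
$F-F^{(I)}\le\partial_IF\cdot(Y_I-Y_I')$. By the Efron--Stein inequality and
\eqref{eq:light},
\[
\Var F\le\sum_I\bbE(F-F^{(I)})_+^2
\le\bbE\sum_I(\partial_IF)^2\Bigl(Y_I^2+\frac1N\Bigr)
\le\beta^2\Bigl(\bbE\lambda_{N,p}^2+\frac1N\Bigr)\to0.
\]
Together with convergence in probability to a constant, this gives convergence
in $L^2$, hence in $L^1$.

\emph{Step 3: ground state energy.}
On each great circle, $h$ is a trigonometric polynomial of degree at most $p$.
Bernstein's inequality $\sup|f'|\le p\sup|f|$ for such polynomials shows that
$h$ is $p\|h\|$-Lipschitz in the geodesic distance. For $0<\delta\le1$, the
sphere is covered by at most $(6/\delta)^N$ geodesic balls of radius $\delta$,
so each such ball has measure at least $(\delta/6)^N$. Integrating over the
ball around a maximizer of $h$ gives
\begin{equation}\label{eq:gse}
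0\le\GSE_N(\bar H_N)-\frac{F_{N,\beta}}\beta
\le p\delta\|h\|+\frac1\beta\log\frac6\delta.
\end{equation}
Apply this to $\bar H_N$ and $-\bar H_N$, with $\beta=1$ and $\delta=1/(2p)$.
We get
\[
\|h\|\le2\max_\pm F_{N,1}(\pm\bar H_N)+2\log(12p).
\]
Theorem~\ref{thm:mixed} applies to both signs, so $\|h\|$ is tight. Taking
$\delta=1/\beta$ in \eqref{eq:gse} now gives, for every $t>0$,
\[
\lim_{\beta\to\infty}\limsup_{N\to\infty}
\bbP\bigl(|\GSE_N(\bar H_N)-F_{N,\beta}/\beta|>t\bigr)=0.
\]
So the limit of $\GSE_N(\bar H_N)$ is found by letting first $N$ and then
$\beta$ tend to infinity in $F_{N,\beta}/\beta$. If $c_p=\infty$, it is
$\lim_\beta f_p(\beta\Lambda)/\beta=g_p(\Lambda)$. In case (ii) it is
$\lim_\beta\cP(t^p;\beta)/\beta$. This last limit exists and is finite, because
$F_{N,\beta}/\beta$ is nondecreasing in $\beta$ by Jensen's inequality and is
bounded by the tight sequence $\|h\|$.
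\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABP} A.~Auffinger, G.~Ben Arous and S.~P\'ech\'e,
Poisson convergence for the largest eigenvalues of heavy tailed random matrices,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009).

\bibitem{BY} Z.~D.~Bai and Y.~Q.~Yin,
Necessary and sufficient conditions for almost sure convergence of the largest
eigenvalue of a Wigner matrix, \emph{Ann. Probab.} 16 (1988).

\bibitem{Boe} M.~T.~Boedihardjo,
Injective norm of random tensors with independent entries, arXiv:2412.21193.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart,
\emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CH} P.~Carmona and Y.~Hu,
Universality in Sherrington--Kirkpatrick's spin glass model,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).

\bibitem{Chatterjee} S.~Chatterjee,
A simple invariance theorem, arXiv:math/0508213.

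\bibitem{Chen} W.-K.~Chen,
The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin
spherical models, \emph{Electron. J. Probab.} 18 (2013); arXiv:1204.5115.

\bibitem{CS} A.~Crisanti and H.-J.~Sommers,
The spherical $p$-spin interaction spin glass model: the statics,
\emph{Z. Phys. B} 87 (1992).

\bibitem{Diaconu} S.~Diaconu,
More limiting distributions for eigenvalues of Wigner matrices,
arXiv:2203.08712.

\bibitem{Kim25} T.~Kim,
Heavy-tailed mixed $p$-spin spherical model: breakdown of ultrametricity and
failure of the Parisi formula, arXiv:2506.23987.

\bibitem{Kim} T.~Kim,
A sharp universality dichotomy for the free energy of spherical spin glasses,
arXiv:2601.08599.

\bibitem{KL} T.~Kim and J.~O.~Lee,
Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model
with heavy-tailed interaction, arXiv:2402.14295.

\bibitem{LP} K.~Lucca and L.~Pesenti,
Norm bounds for sparse random tensors and spectral gap of random hypergraphs,
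arXiv:2607.07308.

\bibitem{NDT} N.~H.~Nguyen, P.~Drineas and T.~D.~Tran,
Tensor sparsification via a bound on the spectral norm of random tensors,
arXiv:1005.4732.

\bibitem{Parisi} G.~Parisi,
Infinite number of order parameters for spin-glasses,
\emph{Phys. Rev. Lett.} 43 (1979).

\bibitem{Pollard} D.~Pollard,
Asymptotics for least absolute deviation regression estimators,
\emph{Econometric Theory} 7 (1991).

\bibitem{Resnick} S.~I.~Resnick,
\emph{Heavy-Tail Phenomena}, Springer, 2007.

\bibitem{SS} M.~Sawhney and M.~Sellke,
Free energy universality of spherical spin glasses, arXiv:2408.13701.

\bibitem{SK} D.~Sherrington and S.~Kirkpatrick,
Solvable model of a spin-glass, \emph{Phys. Rev. Lett.} 35 (1975).

\bibitem{Sosh} A.~Soshnikov,
Poisson statistics for the largest eigenvalues of Wigner random matrices with
heavy tails, \emph{Electron. Commun. Probab.} 9 (2004).

\bibitem{Tal96} M.~Talagrand,
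A new look at independence, \emph{Ann. Probab.} 24 (1996).

\bibitem{Tal06} M.~Talagrand,
Free energy of the spherical mean field model,
\emph{Probab. Theory Related Fields} 134 (2006).

\end{thebibliography}
\end{document}
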